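# Conditionally Optimal Exact and Lossy Compression for Egalitarian Sequences of Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an egalitarian sequence of committees, a committee is elected from $m$ candidates in each of several levels, and each of $n$ agents must see her nominee elected in at least $y$ levels. Deltl, Fluschnik, and Bredereck (IJCAI 2023) gave a problem kernel of size $O(n^3y)$ for deciding whether such a sequence exists. We determine how far this can be improved, also when preprocessing may cost each agent a fixed number $\gamma\ge0$ of her satisfied levels. We compress every instance to
$$\tilde O\big(n^2y\cdot\min\{1,\,my/n\}^{\gamma/(\gamma+1)}\big)$$
bits. Unless NP ⊆ coNP/poly, no factor $n^{\varepsilon}$ can be saved, for any fixed $\gamma$ and any polynomial growth rates of $2\le m\le n$ and $y>\gamma$. For two candidates and constant $y>\gamma$, losses $0,1,2,\dots$ thus have the optimal exponents $2,\frac32,\frac43,\dots$. Under the same assumption, the equitable variant admits no compression of size polynomial in $n+y$, even with loss $n^{1/2-\varepsilon}$.

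## 1 Prologue

Suppose that a club plans a season of events and promises every member a certain number of evenings to her taste. Finding such a plan is NP-hard, so the organizers would like to discard most of the ballots before they start searching. How much do they have to keep? And can they keep less if every member would forgive one missing evening?

**Example 1.** Three agents nominate films (F), games (G), or quizzes (Q) for four evenings. There is one activity per evening.

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a_1$ | F | F | – | – |
| $a_2$ | – | – | G | G |
| $a_3$ | Q | Q | Q | Q |

No plan satisfies everyone twice, but without $a_3$ the plan (F, F, G, G) does. So an exact data reduction cannot simply ignore $a_3$. If a loss of one is tolerated, we can plan without her and afterwards hand her evenings 1 and 3. She has so many options that the damage can be spread.

We study two problems introduced by Deltl, Fluschnik, and Bredereck [8].

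**Egalitarian Committee Sequence Election (GCSE)**

**Input:** A set $A$ of $n$ agents, a set $C$ of $m$ candidates, nominations $u_t\colon A\to C\cup\{\emptyset\}$ for the levels $t=1,\dots,\tau$, and $k,x,y\in\mathbb N_0$.

**Question:** Is there a sequence $(C_1,\dots,C_\tau)$ of valid committees in which every agent has score at least $y$?

Here, $C_t\subseteq C$ is *valid* if $|C_t|\le k$ and at least $x$ agents $a$ have $u_t(a)\in C_t$. The *score* of $a$ is the number of levels $t$ with $u_t(a)\in C_t$. **Equitable Committee Sequence Election (QCSE)** asks for score exactly $y$ instead.

A *$\gamma$-solution* is a sequence of valid committees in which all scores are at least $y-\gamma$ (for GCSE) or lie in $[y-\gamma,y+\gamma]$ (for QCSE). A *solution* is a $0$-solution.

**Definition 1.** A *$\gamma$-lossy compression* is a polynomial-time computable function $f$ together with an arbitrary language $\mathcal L$ such that, for every instance $I$,
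$$I\text{ has a solution}\;\Longrightarrow\; f(I)\in\mathcal L\;\Longrightarrow\; I\text{ has a $\gamma$-solution}.$$
Its *size* is the bit length of $f(I)$.

For $\gamma=0$ this is the usual notion of compression, which includes problem kernels.

**Related Work.** The closest work is that of Deltl et al. [8]. They reduce GCSE to $n^2y$ levels, which gives a kernel with $O(n^3y)$ nominations. Unless NP ⊆ coNP/poly, they exclude kernels of size polynomial in $n$ for GCSE and in $n+y$ for QCSE. Böhm et al. [3] continue the study of the model with voting rules, axioms, and experiments. We know of no later bound on the kernel size in terms of $n$ and $y$.

Lower bounds on the degree of polynomial kernels originate with Dell and van Melkebeek [7]; see also Dell and Marx [6]. One corner of our lower bound, namely $\gamma=0$, $m=2$, and $y=1$, is SAT parameterized by the number of clauses. That corner already follows from the bound of Jansen and Pieterse [14] for Dominating Set.

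Preprocessing with loss was developed by Fellows et al. [9] and Lokshtanov et al. [15], and Fomin et al. [11] use loss to shrink polynomial kernels for hitting set problems. We are not aware of an earlier problem whose optimal compression exponent varies with the additive loss and is known for every constant loss. With two candidates, our gap problem contains the unbounded-width version of the promise satisfiability problem of Austrin, Guruswami, and Håstad [1].

We borrow several tools. Progression-free sets [2] give dense graphs composed of large induced matchings [17]. Such constructions were used for kernel lower bounds in [7] and against sparsifiers for approximate matchings in [13]. Amplifying additive gaps with Hadamard matrices is an idea of Charikar, Newman, and Nikolov [4].

**Our Contributions.** For $\gamma\in\mathbb N_0$, $\mu\in[0,1]$, and $\eta\ge0$, let $\mathcal I(\gamma,\mu,\eta)$ be the class of GCSE instances with $m\le 2n^\mu$ and $y\le(\gamma+1)n^\eta$. Put
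$$d(\gamma,\mu,\eta)=2+\eta-\frac{\gamma}{\gamma+1}\cdot\max\{0,\,1-\mu-\eta\}.$$
Our main result (Theorems 1 and 3) is that, unless NP ⊆ coNP/poly, this is the optimal exponent of $n$ for $\gamma$-lossy compression on $\mathcal I(\gamma,\mu,\eta)$. Table 1 lists some values.

| Candidates $m$ | Target score $y>\gamma$ | Kernel of [8] | $\gamma=0$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|---|---|
| $2$ | constant | $3$ | $2$ | $3/2$ | $4/3$ |
| $\sqrt n$ | constant | $3$ | $2$ | $7/4$ | $5/3$ |
| $n$ | constant | $3$ | $2$ | $2$ | $2$ |
| $2$ | $\sqrt n$ | $7/2$ | $5/2$ | $9/4$ | $13/6$ |
| $2$ | $n$ | $4$ | $3$ | $3$ | $3$ |

*Table 1: Exponents of $n$ in the compression size for GCSE. The last three columns are optimal unless NP ⊆ coNP/poly.*

Under the same assumption, we obtain the following picture.

- For polynomially bounded $y$, the kernel of [8] can be improved by a factor of $n$ and by no further polynomial factor.
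- If $my\le n^{1-\Omega(1)}$, then every additional unit of constant loss lowers the exponent. If $my\ge n$, then no constant loss $\gamma<y$ does.
- Both superpolynomial lower bounds of [8] persist with loss $n^{1/2-\varepsilon}$ (Theorem 2). The exponent $1/2$ cannot be raised (Proposition 2).

## 2 Preliminaries and Basic Observations

We write $[N]=\{0,\dots,N-1\}$ and, throughout, $g=\gamma+1$. Logarithms are binary. For background on kernelization, see [5]. We rely on three published results.

**Fact 1** ([7], extending [12]). *Let $\delta>0$. Suppose that a polynomial-time algorithm maps every list of $T$ CNF formulas, each of bit length $s$, to a string of length at most $T^{1-\delta}\operatorname{poly}(s)$ that belongs to a fixed language if and only if some formula in the list is satisfiable. Then NP ⊆ coNP/poly.*

By padding, we may assume that $s$ exceeds any given constant.

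**Fact 2** (Behrend [2]). *For every $M\ge1$, one can compute in $\operatorname{poly}(M)$ time a nonempty set $S\subseteq[M]$ with $|S|\ge M/2^{O(\sqrt{\log M})}$ such that $z+z''=2z'$ with $z,z',z''\in S$ implies $z=z'=z''$.*

**Fact 3** (Spielman [19]). *There is a constant $K\in\mathbb N$ such that, for every $\ell$, one can construct in $\operatorname{poly}(\ell)$ time a circuit of size $O(\ell)$ computing a map $E\colon\{0,1\}^\ell\to\{0,1\}^{K\ell}$ under which distinct inputs have images at Hamming distance at least $\ell$.*

This form of Fact 3 follows from Spielman's asymptotically good codes by padding and constantly many repetitions of the codeword.

Our main construction needs Boolean variables that withstand a loss of $\gamma$. We provide them through an intermediate problem.

A *requirement system* consists of at least two candidates, some levels, some Boolean variables, and some *requirements*. Like an agent, a requirement nominates at most one candidate per level. It also has a *demand* in $\mathbb N_0$ and a set of at most $\max\{3,g\}$ literals.

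A *configuration* assigns a truth value to every variable and elects one candidate in every level. Scores are defined as for agents. A requirement is *relieved* if one of its literals is true. A configuration is

- *strong* if every unrelieved requirement scores at least its demand, and every relieved one scores at least its demand minus $g$;
- *weak* if every unrelieved requirement scores at least its demand minus $\gamma$.

The next lemma uses the folklore trick of decoding copies of a variable by majority.

**Lemma 1.** *Fix $\gamma$. Given a requirement system with all demands at most $y$, one can construct, in time polynomial in its size and $y$, a GCSE instance with the same candidates, $k=1$, $x=0$, target score $y$, and $O(1)$ agents per requirement, such that:*

1. *if the system has a strong configuration, then the instance has a solution;*
2. *if the instance has a $\gamma$-solution, then the system has a weak configuration.*

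*Each requirement without literals yields exactly one agent.*

*Proof.* Name two of the candidates $c_\top$ and $c_\bot$. The *candidate of a literal* is $c_\top$ if the literal is positive and $c_\bot$ otherwise. Give every variable $2g-1$ new levels. Discard requirements containing two complementary literals, as these are always relieved.

Consider a remaining requirement, with demand $y'$. Create one agent for each way of choosing, for each of its literals, $g$ levels of that literal's variable. In the chosen levels, the agent nominates the literal's candidate. In the original levels, she nominates as the requirement does. She also receives $y-y'$ *private* levels in which only she nominates.

(1) Extend a strong configuration by electing each variable's value in all of its levels, and the nominee in each private level. An agent of a relieved requirement gains at least $g$ in the variable levels. So all scores are at least $y$.

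(2) Fill empty committees arbitrarily. Set a variable to true if and only if at least $g$ of its levels elect $c_\top$. Then every false literal has $g$ levels that do not elect its candidate. Hence, every unrelieved requirement has an agent who gains nothing in the variable levels. She gains at most $y-y'$ in private levels, so the requirement scores at least $y'-\gamma$. ∎

## 3 Intractability

We first prove the lower bound on the exponent for constant loss. We then turn to the cases without any polynomial compression.

### 3.1 Every Constant Loss Has Its Exponent

**Theorem 1.** *Fix $\gamma\in\mathbb N_0$, $\mu\in[0,1]$, $\eta\ge0$, and $\varepsilon>0$. Unless NP ⊆ coNP/poly, GCSE on $\mathcal I(\gamma,\mu,\eta)$ admits no $\gamma$-lossy compression of size $O(n^{d(\gamma,\mu,\eta)-\varepsilon})$, even if $k=1$ and $x=0$.*

In this subsection, hidden constants and polynomials may depend on $\gamma$, $\mu$, and $\eta$.

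We use the nominations as a memory that stores encoded batches of formulas. A circuit guesses an address and a batch containing a satisfiable formula. The guess opens certain levels, and *readers* can meet their demands in the open levels only if the guess agrees with the memory.

*Guards* protect the other levels. Because of the loss, they cannot protect all of them. But with one guard for every $g$-tuple within a group, at most $\gamma$ levels per group can be misused. This is where the $g$-th root comes from. A progression-free set keeps different batches from interfering in the open levels, and the code makes the few misused levels harmless.

**Construction 1.** Let $M,P,h,q,\lambda$ be powers of two (possibly $1$) with $q\le h$, and let $Q=h\lambda$. Take $S\subseteq[M]$ from Fact 2 and put $r=|S|$. The input is a list of
$$T=PQM\cdot rq$$
formulas of length $s>\gamma$.

Split the list into *batches* of $rq$ formulas, one for each *address* $(\rho,\kappa,\sigma)\in[P]\times[Q]\times[M]$. Encode each batch by Fact 3, with $\ell=rqs$, as a word $w^{\rho,\kappa,\sigma}$. With $L=Ks$, index the positions of these words by $(z,e,j)\in S\times[L]\times[q]$. We build the following requirement system.

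*Candidates.* There are a default candidate $c_*$ and candidates $c_i$ for $i\in[2M-1]$, so $2M$ in total.

*Variables.* Consider a circuit whose inputs are an address $(\hat\rho,\hat\kappa,\hat\sigma)$ in binary, a list $\hat B$ of $rq$ strings of length $s$, and one truth assignment for each string. It accepts if some string is a formula satisfied by its assignment. It also computes $\hat w=E(\hat B)$ and the following gates:

- for $i\in[2M-1]$, gate $\beta_i$ is true if and only if $i\in\hat\sigma+S$;
- for $(v,e,j,b)\in[3M]\times[L]\times[q]\times\{0,1\}$, gate $\alpha_{v,e,j,b}$ is true if and only if some $z\in S$ has $v=\hat\sigma+2z$ and $\hat w_{z,e,j}=b$.

The variables are the inputs and gates of this circuit. Let $\Psi$ be the usual formula, with at most three literals per clause, stating that all gates are evaluated correctly and that the circuit accepts.

*Levels.* There is a *memory level* $\langle\kappa,v,e,j,b,\nu\rangle$ for every $\kappa\in[Q]$, every $(v,e,j,b)$ as above, and every $\nu\in[g]$.

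For every $i\in[2M-1]$, every $e\in[L]$, and every literal $\pi$ that is $\neg\beta_i$, a bit of $\hat\rho$, or a negated bit of $\hat\rho$, there is a set $W_{i,e,\pi}$ of $gq$ *spare levels*.

*Bundles.* A bundle is a set of levels together with a literal, its *key*. Each level of $W_{i,e,\pi}$ forms a singleton bundle with key $\pi$.

For each $(v,e,j,b,\nu)$, cut the $Q$ corresponding memory levels into $\lambda$ *chunks* of $h$ levels. Each chunk gives these bundles:

- the whole chunk, with key $\alpha_{v,e,j,b}$;
- for each bit position and each bit value, the levels of the chunk whose $\kappa$ has this value at this position, with the key stating that $\hat\kappa$ has this value at this position.

Distribute all bundles as evenly as possible among $rq$ *groups*.

*Requirements.* There are three kinds. All nominations not mentioned are empty.

1. Each clause of $\Psi$ gives a requirement with the literals of the clause, demand $g$, and no nominations.
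2. Each nonempty set of at most $g$ bundles from one group gives a *guard*. It nominates $c_*$ in the union of these bundles. Its demand is the size of that union, and its literals are their keys.
3. Each $(\rho,i,e)\in[P]\times[2M-1]\times[L]$ gives a *reader* with demand $gq$ and no literals. It nominates $c_i$
   - in $\langle\kappa,v,e,j,b,\nu\rangle$ if there are $\sigma\in[M]$ and $z\in S$ with $i=\sigma+z$, $v=\sigma+2z$, and $w^{\rho,\kappa,\sigma}_{z,e,j}=b$;
   - in all levels of $W_{i,e,\pi}$ if $\pi=\neg\beta_i$, or if $\pi$ states that a bit of $\hat\rho$ differs from the corresponding bit of $\rho$. ⋄

**Observation 1.** *Construction 1 takes time polynomial in $T$ and $s$. All demands are at most $gh$. The number of requirements is at most*
$$(PM+Mq\lambda^g)\cdot(M/r)^g\cdot\operatorname{poly}(s,\log T).$$

*Proof.* Every bundle has at most $h$ levels and $q\le h$, which bounds the demands.

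For $\hat\sigma=0$, each gate $\alpha$ or $\beta$ is a constant, a bit of $\hat w$, or a negated bit of $\hat w$. For general $\hat\sigma$, these arrays are shifted by $\hat\sigma$, which takes $\log M$ conditional shifts by powers of two. By Fact 3, $\Psi$ thus has $Mq\cdot\operatorname{poly}(s,\log T)$ clauses.

There are $O(PMs)$ readers and $O(Mq\lambda s\log(2T))$ bundles. So each group has $O((M/r)\lambda s\log(2T))$ bundles, and the number of guards is at most $rq$ times the $g$-th power of this bound. All parts can be listed in polynomial time. ∎

Given a truth assignment, call a level *open* if every bundle containing it has a true key. Thus, a level of $W_{i,e,\pi}$ is open if and only if $\pi$ is true. A memory level $\langle\kappa,v,e,j,b,\nu\rangle$ is open if and only if $\kappa=\hat\kappa$ and $\alpha_{v,e,j,b}$ is true. In particular, every bundle contains at most one open level.

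Call a level *stolen* if it is not open and elects a candidate other than $c_*$.

**Lemma 2.** *In a weak configuration, at most $\gamma rq$ levels are stolen.*

*Proof.* Charge each stolen level to a bundle that contains it and has a false key. Suppose that $g$ distinct levels are charged to bundles of one group. These are at most $g$ bundles, so they have a guard. This guard is unrelieved and misses its demand by at least $g>\gamma$, a contradiction. Hence, each of the $rq$ groups is charged at most $\gamma$ times. ∎

**Proposition 1.** *If some input formula is satisfiable, then the system has a strong configuration. If the system has a weak configuration, then some input formula is satisfiable.*

*Proof.* (⇒) Feed the circuit the address of a batch containing a satisfiable formula, the batch itself, and suitable assignments. This gives a satisfying assignment of $\Psi$ with $\hat w=w^{\hat\rho,\hat\kappa,\hat\sigma}$. Elect

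- $c_*$ in every level that is not open,
- $c_i$ in every open level of $W_{i,e,\pi}$, and
- $c_{\hat\sigma+z}$ in every open memory level with $v=\hat\sigma+2z$.

Every clause requirement is relieved and has demand $g$, so its score of $0$ suffices.

A guard misses at most one level per bundle, hence at most $g$ levels. If it is unrelieved, then none of its levels is open and it misses nothing.

A reader $(\rho,i,e)$ with $\rho\ne\hat\rho$ or $i\notin\hat\sigma+S$ scores $gq$ in one of its sets of spare levels. Every other reader has the form $(\hat\rho,\hat\sigma+z,e)$ with $z\in S$. It scores in the $gq$ open levels $\langle\hat\kappa,\hat\sigma+2z,e,j,\hat w_{z,e,j},\nu\rangle$ with $j\in[q]$ and $\nu\in[g]$. So the configuration is strong.

(⇐) Take a weak configuration. A clause requirement scores $0<g-\gamma$, so it must be relieved. Thus $\Psi$ is satisfied, the list $\hat B$ contains a satisfiable formula, and $\hat w=E(\hat B)$. Let $w=w^{\hat\rho,\hat\kappa,\hat\sigma}$. It suffices to show that $\hat w=w$, since then $\hat B$ is an input batch.

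For $z\in S$ and $e\in[L]$, let $\delta_{z,e}$ be the number of $j\in[q]$ with $\hat w_{z,e,j}\ne w_{z,e,j}$. Consider the reader $(\hat\rho,i,e)$ with $i=\hat\sigma+z$. None of the spare levels in which it nominates is open.

Suppose that it nominates in an open memory level $\langle\hat\kappa,v,e,j,b,\nu\rangle$. Since the level is open, some $z'\in S$ has
$$v=\hat\sigma+2z'\quad\text{and}\quad b=\hat w_{z',e,j}.$$
Since the reader nominates there, some $\sigma\in[M]$ and $z''\in S$ have
$$i=\sigma+z'',\quad v=\sigma+2z'',\quad\text{and}\quad b=w^{\hat\rho,\hat\kappa,\sigma}_{z'',e,j}.$$
Then $z''=v-i=2z'-z$. Fact 2 gives $z=z'=z''$, and so $\sigma=\hat\sigma$ and $\hat w_{z,e,j}=b=w_{z,e,j}$. Consequently, the reader nominates in at most $g(q-\delta_{z,e})$ open levels.

The reader is unrelieved and hence scores at least $gq-\gamma$. If $\delta_{z,e}\ge1$, it therefore scores in at least $g\delta_{z,e}-\gamma\ge\delta_{z,e}$ stolen levels.

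Each level has a single index $e$ and elects a single candidate. So it contributes to at most one of the readers $(\hat\rho,\hat\sigma+z,e)$. By Lemma 2, the Hamming distance between $\hat w$ and $w$ is
$$\sum_{z,e}\delta_{z,e}\le\gamma rq<rqs.$$
Both words are codewords, so they are equal by Fact 3. ∎

*Proof of Theorem 1.* Decreasing $\mu$ or $\eta$ shrinks the class, and $d$ is continuous in both. So we may assume that they are rational. Write $d=d(\gamma,\mu,\eta)$ and $\xi=\max\{0,1-\mu-\eta\}$, and assume that $\varepsilon<1$. Set
$$M=N^{\mu},\quad P=N^{1-\mu},\quad h=N^{\eta},\quad q=N^{\min\{\eta,1-\mu\}},\quad\lambda=N^{\xi/g}.$$
Here $N$ ranges over the powers of a fixed power of two, chosen so that all five numbers are powers of two.

We have $q\le h$, $Mq=N^{1-\xi}$, and $PM=Mq\lambda^g=N$. Moreover, $M/r\le N^{o(1)}$. The number of formulas that Construction 1 accepts is
$$T=PM\cdot h\lambda\cdot Mq\cdot\frac rM=N^{1+\eta+\xi/g+(1-\xi)-o(1)}=N^{d-o(1)}.$$

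Given $T_0$ formulas of length $s>\gamma$, choose the least admissible $N$ with $T\ge T_0$, and fill the list by repeating a formula. Then $N=O(T_0^{1/d+o(1)})$. Apply Construction 1, and then Lemma 1 with $y=gh$.

The readers alone yield at least $N$ agents. Together with Observation 1, this gives
$$N\le n\le N^{1+o(1)}\operatorname{poly}(s).$$
Since $m=2N^\mu$ and $y=gN^\eta$, the instance lies in $\mathcal I(\gamma,\mu,\eta)$. By Proposition 1 and Lemma 1, it has a solution if some formula is satisfiable, and no $\gamma$-solution otherwise.

A $\gamma$-lossy compression of size $O(n^{d-\varepsilon})$ would turn this instance into a string of length $T_0^{1-\varepsilon/d+o(1)}\operatorname{poly}(s)$. Fact 1 then gives NP ⊆ coNP/poly. ∎

### 3.2 Losses Up to $n^{1/2-\varepsilon}$ Yield No New Polynomial Compression

One might hope that loss also overcomes the two superpolynomial lower bounds of [8]. Presumably, it does not.

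**Theorem 2.** *Unless NP ⊆ coNP/poly, the following hold, even if $k=1$ and $x=0$.*

1. *For every fixed $\gamma\in\mathbb N_0$, QCSE with one candidate and a suitable constant $y=O((\gamma+1)^2)$ admits no $\gamma$-lossy compression of size polynomial in $n$.*
2. *For every fixed $\varepsilon\in(0,\frac12)$, neither QCSE with one candidate and $y\le n$ nor GCSE with two candidates admits an $n^{1/2-\varepsilon}$-lossy compression of size polynomial in $n$.*

We first build constraints on an unknown set $X$ of levels. A constraint consists of a set $B$ of levels and a *target* for $|X\cap B|$.

**Construction 2.** The input consists of $\gamma\in\mathbb N_0$ and formulas $\phi_1,\dots,\phi_T$ of length $s\ge2$. Let $w^f=E(\phi_f)\in\{0,1\}^{Ks}$. Put $\Gamma=2(\gamma+1)$, and let $h$ be the least power of two exceeding $55K\Gamma^2$.

Take a circuit that receives a formula $\phi$ of length $s$ and an assignment, checks the assignment, and computes $E(\phi)$. The standard reduction to positive exact satisfiability [18] turns it into a system $\Phi$ of $\operatorname{poly}(s)$ equations. Each equation states that exactly one of two or three distinct variables is true. The system contains variables $\omega_{j,b}$ for $j\in[Ks]$ and $b\in\{0,1\}$. Restricted to these, its solutions are exactly the assignments
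$$\omega_{j,b}=1\iff E(\phi)_j=b,$$
where $\phi$ ranges over the satisfiable formulas of length $s$.

Let $H_0,\dots,H_{2h-1}\in\{\pm1\}^{2h}$ be the pairwise orthogonal rows of the Sylvester–Hadamard matrix, where $H_0$ is all ones. Each variable of $\Phi$ gets a *block* of $2h$ levels, indexed by the columns. Its *true half* consists of the levels where $H_1$ is $+1$. Each input formula gets $h$ *formula levels*. The constraints are:

- (a) each block, with target $h$;
- (b) for each block and each $i\ge2$, the levels where $H_i$ is $+1$, with target $h/2$;
- (c) for each equation, the union of the true halves of its variables, with target $h$;
- (d) for each $(j,b)$, the true half of $\omega_{j,1-b}$ together with the levels of all $\phi_f$ with $w^f_j=b$, with target $h$. ⋄

There are at least $h$ and at most $h\cdot\operatorname{poly}(s)$ constraints, regardless of $T$.

**Lemma 3.** *If some $\phi_f$ is satisfiable, then some set $X$ meets all targets exactly. If some set $X$ meets all targets up to an error of $\Gamma$, then some $\phi_f$ is satisfiable.*

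*Proof.* (⇒) Take a solution of $\Phi$ that corresponds to $\phi_f$. Let $X$ consist of the true halves of the true variables, the other halves of the false variables, and the levels of $\phi_f$. Constraints (a), (c), and (d) hold by construction. Constraints (b) hold since orthogonality forces each sign pattern of $(H_1,H_i)$ to occur $h/2$ times.

(⇐) Fix a block, and let $\zeta\in\{\pm1\}^{2h}$ be $+1$ exactly on the levels in $X$. Constraints (a) and (b) give $|\langle H_i,\zeta\rangle|\le6\Gamma$ for all $i\ne1$. Since $\sum_i\langle H_i,\zeta\rangle^2=4h^2$, we get
$$|\langle H_1,\zeta\rangle|\ \ge\ \frac{\langle H_1,\zeta\rangle^2}{2h}\ \ge\ 2h-36\Gamma^2.$$
So $\zeta$ differs from $H_1$ or from $-H_1$ in at most $18\Gamma^2$ positions. Set the variable to $1$ in the first case and to $0$ in the second. The number of levels of $X$ in its true half is then within $18\Gamma^2$ of $h$ times its value.

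Since $3\cdot18\Gamma^2+\Gamma<h$, constraints (c) show that these values solve $\Phi$. They thus describe $\hat w=E(\hat\phi)$ for some satisfiable formula $\hat\phi$.

For every $j$, constraint (d) with $b\ne\hat w_j$ shows that at most $19\Gamma^2$ formula levels in $X$ belong to formulas with $w^f_j\ne\hat w_j$. With $b=\hat w_j$, it shows that $X$ contains at least $h-19\Gamma^2$ formula levels. Averaged over these levels, the distance between $w^f$ and $\hat w$ is at most
$$\frac{Ks\cdot19\Gamma^2}{h-19\Gamma^2}<s.$$
By Fact 3, some $\phi_f$ equals $\hat\phi$. ∎

*Proof of Theorem 2.* For QCSE, use one candidate and $y=h$, and let $X$ be the set of levels electing that candidate. Each constraint becomes an agent who nominates in the levels of its set. Add $h$ padding levels and one agent who nominates exactly in these. The agents of type (b) also nominate in the first $h/2$ padding levels.

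Electing the candidate in all padding levels turns an exact $X$ into a solution. In a $\gamma$-solution, at most $\gamma$ padding levels have an empty committee, so all targets are met up to an error of $2\gamma\le\Gamma$.

For GCSE, use candidates $c_\top$ and $c_\bot$, and let $X$ be the set of levels electing $c_\top$. A constraint with set $B$ and target $y'$ becomes two agents. One nominates $c_\top$ in $B$ and needs score $y'$ there. The other nominates $c_\bot$ in $B$ and needs score $|B|-y'$ there. Let $y$ be the largest need, and raise all needs to $y$ with private levels. An exact $X$ gives a solution, and a $\gamma$-solution meets all targets up to an error of $\gamma$.

In both cases, $h\le n\le(\gamma+1)^2\operatorname{poly}(s)$. By Lemma 3, the instance has a solution if some formula is satisfiable, and no $\gamma$-solution otherwise. Part 1 now follows from Fact 1.

For part 2, take $\gamma=s^a$ for a sufficiently large constant $a\in\mathbb N$ depending on $\varepsilon$. Then $n^{1/2-\varepsilon}\le\gamma$ and $n\le\operatorname{poly}(s)$, so Fact 1 applies again. ∎

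**Remark 1.** Theorems 1 and 2 use their complexity assumption only through Fact 1. A recent preprint of Fomin and Golovach [10] derives NP = coNP from the premise of Fact 1. With their result, both theorems need only NP ≠ coNP. ◁

## 4 Tractability

We now give the matching upper bounds.

### 4.1 Two Data Reduction Rules Attain the Exponent

**Theorem 3.** *For every fixed $\gamma\in\mathbb N_0$, GCSE admits a $\gamma$-lossy compression of size*
$$O\big(n^2y\cdot\min\{1,my/n\}^{\gamma/(\gamma+1)}\cdot\log^2(ny)\big)$$
*on instances with $n\ge2$ and $m,y\ge1$. On $\mathcal I(\gamma,\mu,\eta)$, this is $O(n^{d(\gamma,\mu,\eta)}\log^2n)$.*

The excluded instances are trivial. By renaming the nominees in each level, we may assume that $m\le n$, as in [8]. We may also assume that $1\le k\le m$, $x\le n$, $y\le\tau$, and that every level has a valid committee.

Following [8], let $Z(a)$ be the set of levels $t$ in which some valid committee contains $u_t(a)$. Agent $a$ can score only in these levels. To test whether $t\in Z(a)$, complete $u_t(a)$ with the $k-1$ most nominated other candidates.

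Our rules *exempt* agents. An exempt agent still counts towards the validity of committees, but her own score is no longer constrained. Each rule is applied once. The first is lossless and follows the familiar crown and expansion arguments (see [5]).

**Data Reduction Rule 1.** Form the bipartite graph in which each of $y$ copies of each agent $a$ is adjacent to the levels in $Z(a)$. Compute a maximum matching. Let $T'$ consist of the unmatched levels and all levels reachable from them by alternating paths. Exempt every agent $a$ with $Z(a)\cap T'\ne\emptyset$, and delete the levels in $T'$.

**Lemma 4.** *Rule 1 leaves at most $ny$ levels. For every $\gamma\ge0$, the reduced instance has a $\gamma$-solution if and only if the original one does.*

*Proof.* All remaining levels are matched, so there are at most $ny$ of them. Non-exempt agents cannot score in $T'$. Hence, every $\gamma$-solution restricts to one of the reduced instance.

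Conversely, every copy of an exempt agent has a neighbor in $T'$. It is therefore reachable from an unmatched level by an alternating path. Since the matching is maximum, the copy is matched, and its partner lies in $T'$. In that level, elect a valid committee containing the agent's nominee. In the other levels of $T'$, elect any valid committee. This gives every exempt agent score at least $y$. ∎

The second rule generalizes Example 1. Let $\lambda$ be the least positive integer with $my\lambda^g\ge n$, and put
$$R=8m\big(y+\lceil\log(4n)\rceil\big),\qquad D=4R\lambda y.$$
From now on, $Z(a)$ refers to the remaining levels.

**Data Reduction Rule 2.** Exempt every non-exempt agent $a$ with $|Z(a)|\ge D$.

**Lemma 5.** *If the instance after Rule 2 has a solution, then the instance before Rule 2 has a $\gamma$-solution.*

*Proof.* Call the agents exempted by Rule 2 *heavy* and the remaining non-exempt agents *light*. Fix a solution. For each light agent $a$, fix a set $Y_a$ of exactly $y$ levels in which she scores. We use sampling with alteration, and the Chernoff bound $\Pr[J\le\mathbb EJ/2]\le\exp(-\mathbb EJ/8)$ for binomial $J$.

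We first find a set $F$ of levels such that
$$|F\cap Y_a|\le\gamma\ \text{ for all light }a\qquad\text{and}\qquad|F\cap Z(a)|\ge R\ \text{ for all heavy }a.$$
Put each level into a set $F_0$ independently with probability $p=1/(\lambda y)$. Obtain $F$ from $F_0$ by removing $Y_a$ for every light $a$ with $|F_0\cap Y_a|\ge g$. This ensures the first condition.

For $j\ge g$ we have $j\le g\binom jg$. So the expected number of removed levels is at most
$$n\,g\binom yg p^g\le n(yp)^g=\frac n{\lambda^g}\le my\le\frac R8.$$
By Markov's inequality, at most $R$ levels are removed with probability at least $7/8$.

For a heavy agent $a$, the mean of $|F_0\cap Z(a)|$ is at least $pD=4R$. Thus $|F_0\cap Z(a)|\le2R$ has probability at most $\exp(-R/2)\le1/(4n)$. Altogether, the second condition holds with probability at least $5/8$. Fix such a set $F$.

Next, draw a uniformly random candidate for each level of $F$, independently. If some valid committee of that level contains the candidate, switch to such a committee. Every light agent keeps score at least $y-\gamma$.

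For a heavy agent $a$, the number of levels in $F\cap Z(a)$ that draw her nominee is binomial with mean at least $R/m\ge8(y+\log(4n))$. It is less than $y$ with probability at most $1/(4n)$. Hence, with probability at least $3/4$, we obtain a $\gamma$-solution. ∎

*Proof of Theorem 3.* Apply Rule 1 and then Rule 2. Output

- the numbers $k$, $x$, and $y$;
- for each remaining level and each candidate, the number of nominations;
- for each non-exempt agent $a$, the pairs $(t,u_t(a))$ with $t\in Z(a)$.

These data determine the valid committees and the scores of all non-exempt agents in any sequence of valid committees. Let $\mathcal L$ consist of the outputs that describe an instance with a solution. Exempting agents destroys no solution, so Lemmas 4 and 5 show that this is a $\gamma$-lossy compression.

The output has $O(nym+n\min\{D,ny\})$ entries of $O(\log(ny))$ bits each. Let $\theta=\min\{1,my/n\}$. Since $m/n\le\theta\le\theta^{\gamma/g}$, we have $nym\le n^2y\,\theta^{\gamma/g}$.

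If $\theta=1$, then $n\min\{D,ny\}\le n^2y$, as required. Otherwise $\lambda\le2\theta^{-1/g}$, and hence
$$D=O\big(my\log n\cdot\theta^{-1/g}\cdot y\big)=O\big(ny\,\theta^{\gamma/g}\log n\big).$$
This gives the general bound. Substituting $m\le2n^\mu$ and $y\le gn^\eta$ gives the bound on $\mathcal I(\gamma,\mu,\eta)$. ∎

**Remark 2.** The proofs also lift a solution of the output to a $\gamma$-solution of the input in expected polynomial time.

Moreover, Rule 1 gives a problem kernel in the strict sense. Add $x$ new agents and $y$ new levels, in which exactly the new and the exempt agents nominate one common candidate. Then drop the exemptions. The result is an equivalent GCSE instance with at most $2n$ agents and $(n+1)y$ levels. ◁

The case of two candidates can be phrased in terms of satisfiability.

**Corollary 1.** *Fix $g\ge1$. Consider CNF formulas with $n$ clauses, in which no clause repeats a variable. The task is to distinguish formulas having an assignment with at least $g$ true literals in every clause from unsatisfiable formulas. This promise problem admits a compression of size $O(n^{1+1/g}\log^2n)$. Unless NP ⊆ coNP/poly, it admits none of size $O(n^{1+1/g-\varepsilon})$ for any $\varepsilon>0$.*

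*Proof.* Identify clauses with agents, variables with levels, and truth values with candidates. The problem becomes GCSE with $m=2$, $k=1$, $x=0$, $y=g$, and loss $g-1$. Apply Theorems 1 and 3 with $\mu=\eta=0$. In this case, the instances built for Theorem 1 have exactly these parameter values. ∎

### 4.2 Large Losses Leave a Single Bit

Standard randomized rounding [16] shows that the exponent $1/2$ in Theorem 2 is best possible.

**Proposition 2.** *Each of GCSE and QCSE admits a $\sqrt{n\ln(2n)}$-lossy compression to one bit.*

*Proof.* For each valid committee of level $t$, record in a vector of $\{0,1\}^A$ which agents it satisfies. Let $V_t$ be the set of these vectors.

The valid committees correspond to source–sink paths in an acyclic graph of polynomial size. Its states record the number of candidates inspected, the number selected, and the number of agents satisfied. Hence, $\operatorname{conv}(V_t)$ is a linear image of a unit flow polytope.

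By linear programming, test whether $\sum_t\operatorname{conv}(V_t)$ contains a point whose coordinates are all at least $y$ (for GCSE) or all equal to $y$ (for QCSE). Output the answer. Every solution provides such a point.

Conversely, suppose that such a point exists. By the Shapley–Folkman lemma [20], it can be written as $\sum_tp_t$ with $p_t\in\operatorname{conv}(V_t)$ for all levels and $p_t\in V_t$ for all but at most $n$ levels. Independently replace each exceptional $p_t$ by a random element of $V_t$ with mean $p_t$. By Hoeffding's inequality, a given coordinate changes by more than $\sqrt{n\ln(2n)}$ with probability at most $2/(2n)^2$. A union bound over the $n$ agents completes the proof. ∎

## 5 Epilogue

Unless NP ⊆ coNP/poly, the optimal compression exponent of GCSE is now known for every constant loss and all polynomial growth rates of $m$ and $y$. Two simple rules attain it: a matching removes surplus levels, and agents with many options are served afterwards. The difference between egalitarian and equitable sequences found by Deltl et al. persists under loss. Under the same assumption, equitable instances cannot be compressed to size polynomial in $n+y$ even when scores may deviate by $n^{1/2-\varepsilon}$.

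**Outlook.** Theorem 1 treats constant losses only. What is the optimal exponent when $\gamma$ grows polynomially but stays below $\sqrt{\min\{n,y\}}$? Our hard instances have $k=1$, so committees containing a large share of the candidates may allow smaller compressions. Finally, it remains open where exactly between the losses $n^{1/2-\varepsilon}$ and $\sqrt{n\ln(2n)}$ a compression of size polynomial in $n$ first becomes possible.
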